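# Three Layers Make Operator-Valued Random Fourier Features Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curl-free and divergence-free kernels encode a differential constraint, so neither they nor their random Fourier features can approximate a general vector field. We show that a fixed amount of stacking removes this limitation. In every dimension $d\ge2$, each continuous map from $\mathbb R^d$ to $\mathbb R^d$ is a locally uniform limit of compositions of three gradient fields. More generally, consider a shift-invariant matrix-valued kernel with a spectral density whose range depends only on the direction of the frequency. We prove that it is universal at depth three if and only if it is invertible on the diagonal. Two layers suffice when the density has rank at least two, which gives the exact depth of the divergence-free kernel for $d\ge3$. No coordinate is added, the hidden layers can be chosen before the target, and the results hold almost surely for random features. The proof sends the inputs close to a rough hypersurface on which the constraint has no effect.

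## 1 Introduction

Learning a force field, an incompressible velocity or a magnetic field amounts to regression under a linear differential constraint. Operator-valued kernels (OVKs) build such a constraint into the model (Baldassarre et al., 2012; Jidling et al., 2017). Brault, d'Alché-Buc and Heinonen (2016) extended the random features of Rahimi and Recht (2007) to these kernels. Their Operator-valued Random Fourier Features (ORFFs) were developed further by Minh (2016). Learning with vector-valued random features was analysed by Lanthaler and Nelsen (2023) and by Nguyen and Mücke (2026).

Brault et al. observe that the curl-free and divergence-free kernels are not universal. They end their paper by proposing to stack vector-valued models without giving up the kernel viewpoint. Together, these remarks raise a question. A composition of curl-free fields need not be curl-free. How much of the constraint survives stacking, and up to what depth?

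The universality criteria of Caponnetto et al. (2008) and Carmeli et al. (2010) concern one layer. Representer theorems are available for compositions (Bohn et al., 2019; Laforgue et al., 2019), but they do not describe what constrained layers can approximate. Results on compositions of flows (Teshima et al., 2020; Agrachev and Sarychev, 2022; Celledoni et al., 2022) use invertible layers, which cannot approximate a fold uniformly without extra coordinates. The closest work is that of Abdelgalil and Georgiou (2026a,b), who approximate and factor diffeomorphisms by optimal transport maps. To our knowledge, for arbitrary continuous targets it was not known whether curl-free layers are universal at any depth.

Counting suggests that the depth should grow with the dimension. A gradient field is described by one scalar function and a general map by $d$ of them. Indeed, at least $d$ gradient layers are needed for exact smooth representation (Proposition 7). For uniform approximation we show that three are enough.

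We make four contributions. (1) For a class of OVKs containing all those built from a homogeneous differential operator, we characterize universality under stacking and show that it is always reached at depth three. (2) We prove that depth two suffices when the spectral density has rank at least two, which is optimal for any constrained kernel. (3) We show that the hidden layers can be shared by a whole compact class of targets, so that only a linear model remains to be fitted. (4) We deduce that three steps of gradient descent on a single polynomial can approximate any continuous map.

Section 1.2 recalls the background and Section 2 defines the stacked models. Section 3 states the main theorem and applies it to the usual kernels. Section 4 draws the consequences for learning, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Notations

Throughout, $d\ge2$. The Euclidean inner product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$, and $|\cdot|$ is the Euclidean norm. The range of a matrix $M$ is $\operatorname{Ran}M$. For a compact set $\mathcal C$, the space $C(\mathcal C;\mathbb R^d)$ carries the uniform norm $\|\cdot\|_{\mathcal C}$. The space $C(\mathbb R^d;\mathbb R^d)$ carries the topology of uniform convergence on compact sets, for which composition is continuous.

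A finite $\mathbb R^d$-valued measure $m$ has total variation $|m|$ and Fourier transform $\hat m(\omega)=\int e^{-i\langle\omega,y\rangle}dm(y)$. It *annihilates* a field $v$ if $\int\langle v,dm\rangle=0$. If $P(\omega)$ is a matrix of polynomials, $P(\partial)$ is the corresponding differential operator.

### 1.2 Background

**Operator-valued kernels:** we consider kernels $K(x,z)=K_0(x-z)$ on $\mathbb R^d$ with signature
$$K_0(\delta)=\int\cos\langle\delta,\omega\rangle\,A(\omega)\,d\mu(\omega).$$
Here $\mu$ is a probability measure with a Lebesgue density, and $A$ is a $\mu$-integrable function with values in the real positive semi-definite $d\times d$ matrices. The reproducing kernel Hilbert space $\mathcal H_K$ consists of continuous maps from $\mathbb R^d$ to itself.

**Operator-valued Random Fourier Features:** draw $\omega_1,\omega_2,\dots$ independently from $\mu$. The ORFF models with $D$ frequencies form the space
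$$\mathcal H_D=\Big\{\sum_{j=1}^D\big(a_j\cos\langle\cdot,\omega_j\rangle+a_j'\sin\langle\cdot,\omega_j\rangle\big)\ :\ a_j,a_j'\in\operatorname{Ran}A(\omega_j)\Big\}.$$
It is the space of the kernel $\tilde K_D(x,z)=D^{-1}\sum_{j\le D}\cos\langle x-z,\omega_j\rangle A(\omega_j)$.

## 2 Stacked Operator-valued Random Fourier Features

### 2.1 Conic kernels and their potentials

We study kernels whose constraint does not depend on the length scale.

**Definition 1 (Conic kernel).** The kernel $K$ is *conic* if, outside a $\mu$-null set, $\operatorname{Ran}A(\omega)$ depends only on $\omega/|\omega|$.

No regularity of $A$ is required, and $\mu$ may have bounded support. We nevertheless reduce every conic kernel to a differential operator.

A *symbol* is a $d\times q$ matrix $P(\omega)$ of real homogeneous polynomials of a common degree $k$. It is *spanning* if the subspaces $\operatorname{Ran}P(\omega)$ together span $\mathbb R^d$. We write
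$$\mathcal V_P=\overline{\{P(\partial)f:\ f\in C^\infty(\mathbb R^d;\mathbb R^q)\}}\subset C(\mathbb R^d;\mathbb R^d).$$

**Proposition 2.** *Let $K\ne0$ be conic. There is a symbol $P$ such that*

*i) $\operatorname{Ran}A(\omega)\subset\operatorname{Ran}P(\omega)$ for $\mu$-almost every $\omega$;*

*ii) $\mathcal V_P$ is contained in the closure of $\mathcal H_K$ and, almost surely, in the closure of $\bigcup_D\mathcal H_D$.*

*If $K_0(0)$ is invertible, then $P$ is spanning.*

The proof is in Appendix C.

### 2.2 Construction of the stacks

**Definition 3 (Universality at depth $L$).** The kernel $K$ is *universal at depth $L$* if the maps $v_L\circ\dots\circ v_1$, with $v_1,\dots,v_L\in\mathcal H_K$, are dense in $C(\mathbb R^d;\mathbb R^d)$.

Nothing is inserted between the layers, and the state stays in $\mathbb R^d$. Extra coordinates would make the question trivial: for smooth $F$, the gradient of $(x,y)\mapsto\langle y,F(x)\rangle$ equals $(0,F(x))$ at $y=0$. The uniform norm also matters. By a theorem of Alberti (1991), a single gradient can agree with $F$ outside a set of small measure.

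The following kernels are conic.

**Example 1 (Decomposable kernel).** The matrix $A(\omega)=A$ is constant.

**Example 2 (Curl-free kernel).** Here $A(\omega)=\omega\omega^T$, and the models are gradient fields.

**Example 3 (Divergence-free kernel).** Here $A(\omega)=|\omega|^2I-\omega\omega^T$, which has rank $d-1$.

**Example 4 (Linearly constrained kernel).** Let $P$ be a symbol and let $k_0$ be a sufficiently smooth scalar signature with spectral measure $\mu$. The signature $K_0=(-1)^kP(\partial)P(\partial)^Tk_0$ corresponds to $A=PP^T$. This is the homogeneous case of the construction of Jidling et al. (2017), and it contains the three previous examples.

## 3 Uniform approximation by stacked ORFF

The last layer of a stack still satisfies the constraint. The hidden layers must therefore move the inputs to a region where the constraint is ineffective. Our construction combines three ideas.

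(i) We isolate a class of compact sets, called *perforated*, near which a constrained field can be given arbitrary values with almost no change elsewhere. The argument is that of the peak interpolation theorem of Bishop (1962). For gradients, a related tool is given by the width functions of Alberti, Csörnyei and Preiss (2005). The singular parts of measures under a differential constraint were studied by De Philippis and Rindler (2016).

(ii) We place $d-1$ input coordinates on a perforated hypersurface. The last coordinate is encoded by the order of magnitude of the distance to that hypersurface. The target is then built by small increments on thinner and thinner neighbourhoods.

(iii) We show that a hypersurface can be perforated by moving its points parallel to one fixed plane. Such planar motions can be produced by constrained fields. In rank at least two we use the convex integration of Gromov (1986). In rank one we use the Riemann mapping theorem, after an anisotropic squeeze like the one by which Carlier, Galichon and Santambrogio (2010) obtain triangular maps from optimal transport.

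**Theorem 4.** *For a conic kernel $K$ on $\mathbb R^d$, the following are equivalent:*

*i) $K_0(0)$ is invertible;*

*ii) $K$ is universal at some depth;*

*iii) $K$ is universal at depth three.*

*If they hold and $\operatorname{rank}A(\omega)\ge2$ with positive probability, then $K$ is universal at depth two.*

*Assume i) and let $L=3$, or $L=2$ under the rank condition. Then the following holds almost surely. For every compact $\mathcal C\subset\mathbb R^d$, every compact $\mathcal F\subset C(\mathcal C;\mathbb R^d)$ and every $\epsilon>0$, there are $D$ and $v_1,\dots,v_{L-1}\in\mathcal H_D$ such that*
$$\sup_{F\in\mathcal F}\ \inf_{v\in\mathcal H_D}\ \|v\circ v_{L-1}\circ\dots\circ v_1-F\|_{\mathcal C}<\epsilon .$$

By Proposition 2, this reduces to a statement about differential operators.

**Theorem 5.** *Let $P$ be a spanning symbol and let $L=3$. If $\operatorname{rank}P(\theta)\ge2$ for some $\theta\ne0$, one may also take $L=2$. For every compact $\mathcal C$, every finite $\mathcal F\subset C(\mathcal C;\mathbb R^d)$ and every $\epsilon>0$, there are $v_1,\dots,v_{L-1}\in\mathcal V_P$ and fields $v_F\in\mathcal V_P$ such that*
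$$\|v_F\circ v_{L-1}\circ\dots\circ v_1-F\|_{\mathcal C}<\epsilon\qquad\text{for all }F\in\mathcal F .$$

Theorem 5 is proved in Appendix B. For $P(\omega)=\omega$, it says that the maps $\nabla f_3\circ\nabla f_2\circ\nabla f_1$ are dense among all continuous maps. This is a nonlinear counterpart of the theorem of Frobenius (1910) that every square matrix is a product of two symmetric matrices.

### 3.1 Application to the usual operator-valued kernels

**Corollary 6.** *Let $A=PP^T$ as in Example 4, and let $r$ be the largest rank of $P(\omega)$. If $P$ is not spanning, no depth is universal. If $P$ is spanning, the least universal depth is as follows.*

| Rank | Least depth | Examples |
|---|---|---|
| $r=d$ | 1 | decomposable, with $A$ invertible |
| $2\le r<d$ | 2 | divergence-free, $d\ge3$ |
| $r=1$ | 2 or 3 | curl-free, $d\ge2$; divergence-free, $d=2$ |

We do not know whether two curl-free layers suffice.

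The choice of topology is essential for a depth independent of $d$.

**Proposition 7.** *If $L<d$, the compositions of $L$ smooth gradient fields are not dense in $C^\infty(\mathbb R^d;\mathbb R^d)$. In particular, they do not represent every smooth map exactly.*

## 4 Learning with stacked ORFF

### 4.1 Regression on the last layer

For a fixed hidden map $w$, the models $v\circ w$ with $v\in\mathcal H_D$ form the space of the kernel $\tilde K_D(w(x),w(z))$. They are fitted by ordinary ORFF ridge regression on the inputs $w(x_i)$. As with the inner functions of Kolmogorov (1957), the map $w$ can be chosen without knowing the target.

**Corollary 8.** *Let $K$ be conic with $K_0(0)$ invertible, and let $\mathcal C$ be compact. Almost surely there are integers $D_n$ and maps $w_n$, each a composition of two elements of $\mathcal H_{D_n}$, such that*
$$\inf_{v\in\mathcal H_{D_n}}\|v\circ w_n-F\|_{\mathcal C}\longrightarrow0\qquad\text{for every }F\in C(\mathcal C;\mathbb R^d).$$

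For a constrained kernel and a set $\mathcal C$ with interior, the sequence cannot be replaced by one continuous map $w$. If $w$ is not injective, the models do not separate points. If it is injective, $w(\mathcal C)$ contains a ball by invariance of domain, and the constraint survives uniform limits on that ball.

### 4.2 Shared layers

If the hidden layers may depend on the target, all three layers can be equal.

**Corollary 9.** *Under the assumptions of Corollary 8, the maps $v\circ v\circ v$ with $v\in\bigcup_D\mathcal H_D$ are almost surely dense in $C(\mathcal C;\mathbb R^d)$.*

*Moreover, for every continuous $F:\mathcal C\to\mathbb R^d$ and every $\epsilon>0$, there is a polynomial $\ell$ such that the iteration $x_{n+1}=x_n-\nabla\ell(x_n)$ satisfies $|x_3-F(x_0)|<\epsilon$ for all $x_0\in\mathcal C$.*

## 5 Conclusion

For conic kernels, the only obstruction that survives stacking is that all outputs lie in a proper subspace. Every other constraint disappears at depth three, in any dimension, and the resulting model is still linear in its last layer.

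Two questions remain open. The first is the exact depth in rank one. The second is quantitative: our hidden maps separate many length scales, and the proof gives no useful bound on the number of features or on the weights.

## Appendix A. Reminder on two classical theorems

**Theorem A (Hahn–Banach, Mazur).** *Let $Q$ be compact, let $V$ be a linear subspace of $C(Q;\mathbb R^d)$, and let $G_n\in C(Q;\mathbb R^d)$. Suppose that $\int\langle G_n,dm\rangle\to0$ for every measure $m$ on $Q$ that annihilates $V$. Then, for all $\eta>0$ and $n_0$, some finite convex combination of the $G_n$, $n\ge n_0$, is at distance less than $\eta$ from $V$.*

This is Mazur's lemma in the quotient by $\overline V$. A constant sequence gives the usual criterion for membership in $\overline V$.

**Theorem B (Carathéodory, Radó; see Pommerenke, 1992, Chapter 2).** *A conformal map from the unit disc $\mathbb D$ onto the interior of a Jordan curve extends to a homeomorphism of the closures.*

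*Suppose that parametrized Jordan curves converge uniformly to a parametrized Jordan curve, and that all these curves surround $0$. Normalize their conformal maps by $\varphi(0)=0$ and $\varphi'(0)>0$. Then these maps converge uniformly on $\overline{\mathbb D}$ to the map of the limit curve.*

## Appendix B. Proof of the uniform approximation theorem

We prove Theorem 5. Fix a spanning symbol $P$ of degree $k$ and write $\mathcal V=\mathcal V_P$. Extend the elements of $\mathcal F$ continuously to $\mathbb R^d$.

### B.1 Plane waves

For smooth $\phi:\mathbb R^d\to\mathbb C^q$, the Leibniz rule gives, locally uniformly as $\lambda\to\infty$,
$$P(\partial)\big[\phi\, e^{i\lambda\langle\omega,\cdot\rangle}\big]=(i\lambda)^ke^{i\lambda\langle\omega,\cdot\rangle}\big(P(\omega)\phi+O(1/\lambda)\big).\tag{1}$$

**Lemma 10.** *Let $\theta\ne0$.*

*a) If $c\in\operatorname{Ran}P(\theta)$ and $\sigma:\mathbb R\to\mathbb R$ is continuous, then $\sigma(\langle\theta,\cdot\rangle)c\in\mathcal V$.*

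*b) Let $\gamma:\mathcal C\times\mathbb R\to\operatorname{Ran}P(\theta)$ be continuous, and $1$-periodic with mean zero in its second variable. The distance in $\|\cdot\|_{\mathcal C}$ from $x\mapsto\gamma(x,\lambda\langle\theta,x\rangle)$ to $\mathcal V$ tends to $0$ as $\lambda\to\infty$.*

*Proof.* For a), write $c=P(\theta)c'$. For smooth $S$ we have $P(\partial)[S(\langle\theta,\cdot\rangle)c']=S^{(k)}(\langle\theta,\cdot\rangle)c$. Continuous profiles follow by approximation.

For b), the theorems of Fejér and Weierstrass approximate $\gamma(x,s)$ uniformly by finite sums $\operatorname{Re}\sum_{n\ge1}P(\theta)\phi_n(x)e^{2\pi ins}$ with polynomial $\phi_n$. Apply (1) to each term and take real parts. ∎

Since $P$ is spanning, there are covectors $\nu_1,\dots,\nu_d$ and a basis $c_1,\dots,c_d$ with $c_j\in\operatorname{Ran}P(\nu_j)$. After a small perturbation, $(\nu_j)$ is a basis too. We call these *adapted bases* and use the coordinates $x_j=\langle\nu_j,x\rangle$. By Lemma 10a,
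$$x\mapsto\sum_j\sigma_j(x_j)c_j\quad\text{belongs to }\mathcal V\text{ for all continuous }\sigma_1,\dots,\sigma_d.\tag{2}$$

### B.2 Perforated sets

Fix a countable dense set $\mathcal U\subset SO(d)$. For $U\in\mathcal U$ and $s>0$, let $\mathcal B(U,s)$ be the union of the closed balls of radius $s/10$ centred at the points of $sU\mathbb Z^d$.

A compact set $\Sigma$ is *perforated* if, for each $U\in\mathcal U$, there are arbitrarily small $s$ with $\Sigma\cap\mathcal B(U,s)=\emptyset$. Compact subsets of a perforated set are perforated.

**Lemma 11.** *If $\Sigma$ is perforated and $m$ is a compactly supported measure that annihilates $\mathcal V$, then $|m|(\Sigma)=0$.*

*Proof.* Write $dm=p\,d|m|$, where $p$ is a Borel field of unit vectors. Fix $\omega\ne0$. By (1), for smooth $\phi$,
$$\int e^{i\langle\omega,y\rangle/s}\,\big\langle\phi(y),P(\omega)^Tp(y)\big\rangle\,d|m|(y)\longrightarrow0\qquad(s\to0).$$
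By density, this holds for all $\phi\in L^1(|m|;\mathbb C^q)$.

Let $E$ be a Borel set on which $|P(\omega)^Tp|$ is bounded away from zero. Taking $\phi=\mathbf 1_E\,P(\omega)^Tp/|P(\omega)^Tp|^2$ gives
$$\int_Ee^{i\langle\omega,y\rangle/s}\,d|m|(y)\longrightarrow0.\tag{3}$$
By exhaustion, (3) holds for every Borel set $E$ on which $P(\omega)^Tp\ne0$.

Choose a real $\mathbb Z^d$-periodic trigonometric polynomial $T$ with mean $\bar T>0$ and with $T\le0$ outside the balls of radius $1/10$ around $\mathbb Z^d$. One obtains it by approximating a periodic bump function and subtracting a small constant. Let $\Omega$ be its finite set of nonzero frequencies. For $U\in\mathcal U$, set
$$E_U=\{y\in\Sigma:\ P(U\omega)^Tp(y)\ne0\text{ for all }\omega\in\Omega\}.$$
By (3),
$$\int_{E_U}T(U^{-1}y/s)\,d|m|(y)\longrightarrow\bar T\,|m|(E_U).$$
The integrand is nonpositive whenever $\Sigma$ avoids $\mathcal B(U,s)$. Hence $|m|(E_U)=0$.

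Finally, fix $y\in\Sigma$. The homogeneous polynomial map $P(\cdot)^Tp(y)$ is nonzero because $P$ is spanning. The rotations $U$ with $P(U\omega)^Tp(y)\ne0$ for all $\omega\in\Omega$ therefore form a dense open set, which meets $\mathcal U$. So the countably many sets $E_U$ cover $\Sigma$. ∎

**Lemma 12.** *Let $\Sigma$ and $Z$ be disjoint compact subsets of a compact set $Q\subset\mathbb R^d$, with $\Sigma$ perforated. For $G\in C(\Sigma;\mathbb R^d)$ and $\eta>0$, there is $v\in\mathcal V$ with*
$$\|v-G\|_\Sigma<\eta,\qquad\|v\|_Z<\eta,\qquad\|v\|_Q<\|G\|_\Sigma+\eta .$$

*Proof.* Extend $G$ continuously to $Q$ without increasing its norm, and set
$$G_n(y)=\max\{0,1-n\operatorname{dist}(y,\Sigma)\}\,G(y).$$
If a measure $m$ on $Q$ annihilates $\mathcal V$, then $\int\langle G_n,dm\rangle\to\int_\Sigma\langle G,dm\rangle=0$ by Lemma 11.

For large $n$, the map $G_n$ equals $G$ on $\Sigma$, vanishes on $Z$ and is bounded by $\|G\|_\Sigma$. Convex combinations keep these three properties, so Theorem A gives $v$. ∎

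### B.3 Approximation on a collar

Let $X$ be a compact metric space. A *perforated collar* is a continuous injection $W:X\times[0,1]\to\mathbb R^d$ such that $\Sigma=W(X\times\{0\})$ is perforated.

**Lemma 13.** *Let $W$ be a perforated collar, $J$ a compact interval, $\mathcal F$ a finite family of continuous maps $X\times J\to\mathbb R^d$, and $\epsilon>0$. There are a continuous function $\tau:J\to(0,1]$ and fields $v_F\in\mathcal V$ such that*
$$\big|v_F\big(W(\xi,\tau(t))\big)-F(\xi,t)\big|<\epsilon\qquad(\xi\in X,\ t\in J,\ F\in\mathcal F).$$

*Proof.* Subdivide $J$ by points $t_0<\dots<t_N$ so that each $F(\xi,\cdot)$ oscillates by at most $\epsilon/4$ on each subinterval. Put $\eta=\epsilon/(4N+4)$ and
$$G_{F,0}=F(\cdot,t_0),\qquad G_{F,j}=F(\cdot,t_j)-F(\cdot,t_{j-1})\quad(1\le j\le N).$$
We regard these as functions on $\Sigma$, through $W(\cdot,0)$.

Set $\tau_{-1}=1$ and proceed by induction on $j=0,\dots,N$. Apply Lemma 12 to $G_{F,j}$, with $Q=W(X\times[0,1])$ and $Z=W(X\times[\tau_{j-1},1])$, and call the result $v_{F,j}$. By uniform continuity, there is $\tau_j\in(0,\tau_{j-1})$ such that
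$$|v_{F,j}(W(\xi,\tau))-G_{F,j}(\xi)|<\eta\qquad(\xi\in X,\ 0\le\tau\le\tau_j,\ F\in\mathcal F).$$
Let $\tau(\cdot)$ be piecewise affine with $\tau(t_j)=\tau_j$, and let $v_F=\sum_jv_{F,j}$.

If $t\in[t_{j-1},t_j]$, then $\tau(t)\in[\tau_j,\tau_{j-1}]$. At the point $W(\xi,\tau(t))$:

- each term of index $i<j$ is within $\eta$ of $G_{F,i}(\xi)$;
- the term of index $j$ has norm less than $\epsilon/4+\eta$;
- each term of index $i>j$ has norm less than $\eta$.

Since $\sum_{i<j}G_{F,i}=F(\cdot,t_{j-1})$, the total error is at most $\epsilon/2+(N+1)\eta<\epsilon$. ∎

### B.4 Perforating along a plane

**Lemma 14.** *Let $\Pi\subset\mathbb R^d$ be a two-dimensional subspace. Let $\Sigma_0$ be a compact set that meets each translate of $\Pi$ in a nowhere dense subset of that translate. For every $\delta_0>0$, there is a homeomorphism $h$ of $\mathbb R^d$ such that $h(\Sigma_0)$ is perforated and*
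$$h(y)-y\in\Pi,\qquad|h(y)-y|<\delta_0\qquad(y\in\mathbb R^d).$$

*Proof.* Use orthonormal coordinates $(z,\beta)\in\mathbb C\times\mathbb R^{d-2}$ with $\Pi=\mathbb C\times\{0\}$. Call a homeomorphism *admissible* if it preserves $\beta$ and if it and its inverse are uniformly continuous.

*Step 1: one lattice.* Let $\Sigma$ satisfy the hypothesis made on $\Sigma_0$. Let $U\in\mathcal U$ and $0<\delta<1/6$. We claim that for all small $s$ there is an admissible $g$, moving points by at most $3\delta$, with
$$g(\mathcal B(U,s))\cap\Sigma=\emptyset .\tag{4}$$

There is $\rho>0$ such that every $(z,\beta)$ admits a point $z'$ with $|z'-z|<\delta$ and $\operatorname{dist}((z',\beta),\Sigma)>\rho$. Indeed, nowhere density gives such a $\rho$ locally. Compactness makes it uniform on the closed unit neighbourhood of $\Sigma$, and elsewhere we take $z'=z$.

Let $r=s/10$, and assume $r<\min(\rho/2,\delta/10)$. List the finitely many points $(z_j,\beta_j)$ of $sU\mathbb Z^d$ at distance at most $1$ from $\Sigma$. The ball of $\mathcal B(U,s)$ around such a point lies in the box
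$$Q_j=\{|z-z_j|\le r,\ |\beta-\beta_j|\le r\}.$$
The doubled boxes are pairwise disjoint, because $2\sqrt2\,r<s/2$.

Choose $p_j,q_j\in\mathbb C$ with
$$|p_j-z_j|<r,\qquad|q_j-z_j|<\delta,\qquad\operatorname{dist}((q_j,\beta_j),\Sigma)>\rho .$$
These conditions are open. We may therefore assume that the $p_j$ have distinct imaginary parts and the $q_j$ have distinct real parts.

Let $p_j'=\operatorname{Re}q_j+i\operatorname{Im}p_j$. The horizontal segments $[p_j,p_j']$ are pairwise disjoint, and so are the vertical segments $[p_j',q_j]$. All have length less than $\delta+r$. Push each $p_j$ to $p_j'$ inside disjoint thin neighbourhoods of the horizontal segments. Then push each $p_j'$ to $q_j$ in the same way. This gives a compactly supported homeomorphism $\psi$ of $\mathbb C$, moving points by at most $2\delta+4r$, with $\psi(p_j)=q_j$. Choose $r'>0$ such that $|z-p_j|<r'$ implies $|\psi(z)-q_j|<\rho/2$ for every $j$.

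Next, take a smooth planar vector field that equals $p_j-z$ on $\{|z-z_j|\le r\}$ and is supported in $\{|z-z_j|<2r\}$. In the plane of coordinate $\beta$, follow its flow for a time $T\chi_j(\beta)$. Here $\chi_j$ is a continuous cutoff, equal to $1$ for $|\beta-\beta_j|\le r$ and to $0$ for $|\beta-\beta_j|\ge2r$. These maps are supported in the doubled boxes, so together they define an admissible $\kappa$ that moves points by at most $4r$. For large $T$,
$$\kappa(Q_j)\subset\{|z-p_j|<r',\ |\beta-\beta_j|\le r\}.$$

Put $g=(\psi\times\mathrm{id})\circ\kappa$. It moves points by at most $2\delta+8r\le3\delta$. The set $g(Q_j)$ lies within $\rho/2+r<\rho$ of $(q_j,\beta_j)$, so it avoids $\Sigma$. The unlisted balls are at distance more than $1-r>3\delta$ from $\Sigma$. This proves (4).

*Step 2: iteration.* Let $(U_n)$ list each element of $\mathcal U$ infinitely often, and set $h_0=\mathrm{id}$. Apply Step 1 to $h_{n-1}(\Sigma_0)$ and $U_n$, with parameters $\delta_n$ and $s_n<1/n$. This gives $g_n$, and we put $h_n=g_n^{-1}\circ h_{n-1}$. The compact set $h_n(\Sigma_0)$ again satisfies the hypothesis. It lies at a positive distance $e_n$ from the closed set $\mathcal B(U_n,s_n)$.

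By uniform continuity of $h_{n-1}^{-1}$, we can take $\delta_n$ so small that both $\sup|h_n-h_{n-1}|$ and $\sup|h_n^{-1}-h_{n-1}^{-1}|$ are at most
$$2^{-n-1}\min(\delta_0,e_1,\dots,e_{n-1}).$$
Then $h_n$ and $h_n^{-1}$ converge uniformly to mutually inverse continuous maps. The limit $h$ preserves $\beta$ and moves points by less than $\delta_0$. Since $\sup|h-h_n|<e_n$, the set $h(\Sigma_0)$ avoids every $\mathcal B(U_n,s_n)$. ∎

### B.5 Two layers in rank at least two

Suppose that $\operatorname{Ran}P(\theta)$ contains a plane $\Pi$. Take adapted bases, numbered so that $H=\operatorname{span}(c_1,\dots,c_{d-1})$ does not contain $\Pi$. Write $\Pi=\operatorname{span}(e,e')$ with $e\in H$ and $e'\notin H$. Let $l$ be a linear form on $H$ with $l(e)=1$.

By (2), the map $u_0(x)=\sum_{j<d}x_jc_j$ belongs to $\mathcal V$. We use the coordinates $(\xi,t)=(u_0(x),x_d)\in H\times\mathbb R$, and write the targets as $F(\xi,t)$. Choose $\delta>0$ so small that
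$$|F(u_0(x)+\delta ae,x_d)-F(u_0(x),x_d)|<\epsilon/3\qquad(x\in\mathcal C,\ |a|\le3\pi,\ F\in\mathcal F).\tag{5}$$

**The collar.** Let $X=\{u_0(x)+\delta ae:\ x\in\mathcal C,\ |a|\le3\pi\}$, and define
$$W_0(\xi,\tau)=\xi+\delta\big(\sin(l(\xi)/\delta)+\tau/10\big)e' .$$
This map is injective. The set $W_0(X\times\{0\})$ meets each translate of $\Pi$ in a subset of a sine curve.

Lemma 14 therefore gives a perforated collar $W=h\circ W_0$. We may assume that the coordinates of $h(y)-y$ in the basis $(e,e')$ are smaller than $\delta/10$ in absolute value. Apply Lemma 13 with accuracy $\epsilon/3$, on an interval containing the values of $x_d$ on $\mathcal C$. This gives $\tau$ and the fields $v_F$.

**Loops of mean zero.** For $x\in\mathcal C$, consider the arc
$$\Gamma_x(a)=W\big(u_0(x)+\delta ae,\tau(x_d)\big)-u_0(x)\in\Pi,\qquad|a|\le3\pi .$$
The coordinates of $\Gamma_x(a)/\delta$ differ by at most $1/5$ from $a$ and $\sin(l(u_0(x))/\delta+a)$. Thus the arc meets all four open quadrants, and $0$ is interior to its convex hull.

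We now use Gromov's loop construction. Fix $x\in\mathcal C$. The means of $\Gamma_x$ under positive continuous probability densities on $[-3\pi,3\pi]$ form a convex set that is dense in that hull. Three of these means are therefore the vertices of a triangle containing $0$ in its interior. The same three densities keep this property at nearby points $x'$. Barycentric coordinates then give a density, continuous in $x'$, under which $\Gamma_{x'}$ has mean zero. A partition of unity yields such densities on all of $\mathcal C$.

Their quantile functions are jointly continuous. Composing them with the $1$-periodic tent map onto $[0,1]$ gives a continuous function $a(x,s)\in[-3\pi,3\pi]$. By construction, $\gamma(x,s)=\Gamma_x(a(x,s))$ is $1$-periodic with mean zero in $s$.

**The hidden layer.** By (5) and Lemma 13,
$$\big|v_F\big(u_0(x)+\gamma(x,s)\big)-F(x)\big|<2\epsilon/3\qquad(x\in\mathcal C,\ s\in\mathbb R).$$
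The maps $x\mapsto u_0(x)+\gamma(x,\lambda\langle\theta,x\rangle)$ take values in a fixed compact set. By Lemma 10b, their distance to $\mathcal V$ tends to zero. Since the $v_F$ are uniformly continuous near that compact set, a large $\lambda$ gives $v_1\in\mathcal V$ with $\|v_F\circ v_1-F\|_{\mathcal C}<\epsilon$ for all $F$.

This proves Theorem 5 with $L=2$. For $L=3$ under the same rank condition, take as first layer the invertible linear map $Mx=\sum_jx_jc_j$, which lies in $\mathcal V$. Then apply the result to the maps $F\circ M^{-1}$ on $M\mathcal C$.

### B.6 Three layers in rank one

Suppose now that $\operatorname{rank}P\le1$ everywhere, and let $b$ be a nonzero column of $P$. Wherever $b(\omega)\ne0$, it spans $\operatorname{Ran}P(\omega)$. Since $P$ is spanning, the components of $b$ are linearly independent polynomials. Every field $b(\partial)f$, with $f$ scalar and smooth, belongs to $\mathcal V$.

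**Lemma 15.** *There are adapted bases with $c_j=b(\nu_j)$, a vector $\zeta\in\mathbb C^d$ and vectors $\theta_3,\dots,\theta_d\in\mathbb R^d$ such that*

*a) $\langle\zeta,c_1\rangle=1$, the number $\alpha=\langle\zeta,c_2\rangle$ has positive imaginary part, and $\langle\zeta,c_j\rangle=0$ for $j\ge3$;*

*b) $\operatorname{Re}b(\zeta),\ \operatorname{Im}b(\zeta),\ b(\theta_3),\dots,b(\theta_d)$ form a basis;*

*c) the matrix $(\langle\theta_i,c_j\rangle)_{i,j\ge3}$ is invertible.*

For gradients, $b(\omega)=\omega$. One may then take the standard basis vectors for $\nu_j$ and $\theta_j$, and $\zeta=(1,i,0,\dots,0)$.

*Proof.* By interpolation, there is a polynomial curve $\nu(t)$ such that the values of $c(t)=b(\nu(t))$ span $\mathbb R^d$. The Wronskian of $c$ is then nonzero at some point. By Rolle's theorem and compactness of the unit sphere, on a small open interval around that point no function $\langle\theta,c(\cdot)\rangle$ with $\theta\ne0$ has $d$ zeros counted with multiplicity.

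Take $\mathbf t=(t_1<\dots<t_{d-1})$ in this interval. The vectors $c(t_j)$ are independent, since otherwise some nonzero $\theta$ orthogonal to them could be given a further zero. Let $\theta(\mathbf t)$ be their cross product. The zeros $t_j$ of $\langle\theta(\mathbf t),c(\cdot)\rangle$ are simple. Every vector close to $\theta(\mathbf t)$ is therefore a multiple of $\theta(\mathbf t')$ for some $\mathbf t'$ close to $\mathbf t$.

The polynomial map $b$ does not send any open set into a line. Hence there is a box of parameters on which $b(\theta(\mathbf t))$ does not vanish and has nonconstant direction. That direction must change between two parameters that differ in a single coordinate.

Let $\nu_3,\dots,\nu_d$ be the values of $\nu$ at the $d-2$ common coordinates, and let $c_j=b(\nu_j)$. These $c_j$ are independent. The values of $b$ on the plane $N=\{c_3,\dots,c_d\}^\perp$ are not all parallel. Both properties persist under small perturbations. Since $\det(\nu_j)\det(b(\nu_j))$ is a nonzero polynomial in $(\nu_1,\dots,\nu_d)$, we can perturb and complete to adapted bases.

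The direction of $b$ is not constant on $N$. So there are $\theta,\theta'\in N$ such that $b(\theta)$ and $Db(\theta)\theta'$ are independent. By Euler's identity, $\theta$ and $\theta'$ are independent. For small $\eta>0$ and $\zeta=\theta+i\eta\theta'$, the vectors
$$\operatorname{Re}b(\zeta)=b(\theta)+O(\eta^2),\qquad\operatorname{Im}b(\zeta)=\eta\,Db(\theta)\theta'+O(\eta^3)$$
are independent.

The numbers $\langle\zeta,c_1\rangle$ and $\langle\zeta,c_2\rangle$ are independent over $\mathbb R$, because $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ span $N$. Multiplying $\zeta$ by a complex number, and conjugating it if needed, gives a). These operations preserve the independence of $\operatorname{Re}b(\zeta)$ and $\operatorname{Im}b(\zeta)$.

Finally, each of b) and c) asks that a nonzero polynomial in $(\theta_3,\dots,\theta_d)$ not vanish. A generic choice satisfies both. ∎

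**The collar.** Define
$$\Theta(y)=(\langle\theta_j,y\rangle)_{j\ge3},\qquad\beta(x)=\Theta\Big(\sum_{j\ge3}x_jc_j\Big),\qquad\Lambda(z,\beta)=\operatorname{Re}\big(z\,b(\zeta)\big)+\sum_{j\ge3}\beta_jb(\theta_j).$$
By Lemma 15, $(x_1,x_2,\beta)$ are linear coordinates on the inputs, and $\Lambda:\mathbb C\times\mathbb R^{d-2}\to\mathbb R^d$ is a real linear isomorphism. Choose compact intervals $I,J$ and a compact cube $Y$ such that $\mathcal C\subset\{x_1\in I,\ x_2\in J,\ \beta\in Y\}$. When $d=2$, the variable $\beta$ is absent.

Apply Lemma 14 to the plane $\Lambda(\mathbb C\times\{0\})$ and the cylinder $\Sigma_0=\Lambda(\partial\mathbb D\times Y)$. The resulting homeomorphism satisfies
$$\Lambda^{-1}\circ h\circ\Lambda(z,\beta)=(h_\beta(z),\beta),$$
where each $h_\beta$ is a homeomorphism of $\mathbb C$.

Let $\varphi_\beta$ be the conformal map from $\mathbb D$ onto the Jordan domain $h_\beta(\mathbb D)$, normalized by $\varphi_\beta(0)=h_\beta(0)$ and $\varphi_\beta'(0)>0$. We apply Theorem B to the curves $h_\beta|_{\partial\mathbb D}-h_\beta(0)$. It shows that $(z,\beta)\mapsto\varphi_\beta(z)$ is continuous on $\overline{\mathbb D}\times Y$ and injective in $z$. For $\operatorname{Im}z\ge0$, put
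$$\Phi(z,\beta)=\varphi_\beta\Big(\frac{z-i}{z+i}\Big).$$
With $X=I\times Y$, define
$$W\big((x_1,\beta),\tau\big)=\Lambda\big(\Phi(x_1+\alpha\tau,\beta),\beta\big).$$
This map is continuous, and it is injective because $\operatorname{Im}\alpha>0$. It sends $X\times\{0\}$ into $h(\Sigma_0)$, so it is a perforated collar.

Lemma 13 gives a continuous function $\tau:J\to(0,1]$ and fields $v_F\in\mathcal V$ such that
$$\|v_F\circ w-F\|_{\mathcal C}<\epsilon/2,\qquad\text{where }w(x)=W\big((x_1,\beta(x)),\tau(x_2)\big).\tag{6}$$
It remains to approximate $w$ by two layers.

**The first hidden layer.** Extend $\tau$ continuously to $\mathbb R$. For $\lambda\ge1$, the map
$$u_\lambda(x)=\frac1\lambda\big(x_1c_1+\tau(x_2)c_2\big)+\sum_{j\ge3}x_jc_j$$
belongs to $\mathcal V$ by (2). By Lemma 15a, uniformly on $\mathcal C$,
$$\lambda\langle\zeta,u_\lambda(x)\rangle=x_1+\alpha\tau(x_2),\qquad\Theta(u_\lambda(x))=\beta(x)+O(1/\lambda).\tag{7}$$

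**The second hidden layer.** The points $x_1+\alpha\tau(x_2)$, for $x\in\mathcal C$, form a compact subset of the open upper half-plane. They therefore lie in a closed disc $\Delta$ contained in that half-plane.

Expand $\Phi(\cdot,\beta)$ in a Taylor series at the centre of $\Delta$. By Cauchy's formula, the coefficients are continuous in $\beta$ and the series converges uniformly on $\Delta\times Y$. Truncate it and apply the Weierstrass theorem to the coefficients. This gives a polynomial $\tilde\Phi(z,\beta)$ that is holomorphic in $z$ and as close to $\Phi$ on $\Delta\times Y$ as we wish.

Choose a polynomial $\Psi(z,\beta)$ with $\partial_z^k\Psi=\tilde\Phi$, and set
$$f_\lambda(y)=\lambda^{-k}\operatorname{Re}\Psi\big(\lambda\langle\zeta,y\rangle,\Theta(y)\big),\qquad v_\lambda(y)=b(\partial)f_\lambda(y)+\sum_{j\ge3}\langle\theta_j,y\rangle\,b(\theta_j).$$
Then $v_\lambda\in\mathcal V$ by Lemma 10a.

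In $b(\partial)f_\lambda$, the term in which all $k$ derivatives fall on the first argument of $\Psi$ is
$$\operatorname{Re}\Big(b(\zeta)\,\tilde\Phi\big(\lambda\langle\zeta,y\rangle,\Theta(y)\big)\Big).$$
Every other term is a fixed polynomial in the same arguments, multiplied by a negative power of $\lambda$. By (7), these arguments stay bounded at $y=u_\lambda(x)$. Hence, uniformly on $\mathcal C$,
$$v_\lambda(u_\lambda(x))=\Lambda\big(\tilde\Phi(x_1+\alpha\tau(x_2),\beta(x)),\beta(x)\big)+O(1/\lambda).$$

Choosing first $\tilde\Phi$ and then $\lambda$, we make $v_\lambda\circ u_\lambda$ arbitrarily close to $w$ on $\mathcal C$. The finitely many $v_F$ are uniformly continuous near $w(\mathcal C)$. So (6) gives $\|v_F\circ v_\lambda\circ u_\lambda-F\|_{\mathcal C}<\epsilon$ for all $F\in\mathcal F$. This completes the proof of Theorem 5. ∎

## Appendix C. Application to kernels and random features

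### C.1 Proof of Proposition 2

**The symbol.** Let $\mathcal M$ be the set of homogeneous polynomial maps $p:\mathbb R^d\to\mathbb R^d$ such that $A(\omega)p(\omega)=0$ for $\mu$-almost every $\omega$. Choose $p_1,\dots,p_n\in\mathcal M$ forming a basis of the span of $\mathcal M$ over the field of rational functions. Since $K\ne0$ and $\mu$ has a density, $n<d$.

If $n=0$, take $P=I$. Otherwise, Cramer's rule gives a basis of the orthogonal complement of $p_1,\dots,p_n$ whose nonzero entries are, up to sign, $n\times n$ minors of $(p_1,\dots,p_n)$. These minors are homogeneous of the common degree $\sum_j\deg p_j$. Let $P$ have this basis as its columns.

Then $P^Tp\equiv0$ for all $p\in\mathcal M$. Outside the zero set of a nonzero polynomial,
$$\operatorname{Ran}P(\omega)=\{p_1(\omega),\dots,p_n(\omega)\}^\perp .$$
That zero set is $\mu$-null, which proves i).

If a vector $e$ is orthogonal to every $\operatorname{Ran}P(\omega)$, then i) gives $K_0(0)e=\int A(\omega)e\,d\mu=0$. So $P$ is spanning when $K_0(0)$ is invertible.

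**Annihilating measures.** Let $m$ be a compactly supported measure such that
$$A(\omega)\hat m(\omega)=0\qquad\text{for }\mu\text{-almost every }\omega.\tag{8}$$
We claim that $m$ annihilates $\mathcal V_P$.

Take a Borel set $E$ of full $\mu$-measure on which (8) holds and on which $\operatorname{Ran}A(\omega)$ depends only on the direction. By Fubini's theorem in polar coordinates, the points of $E$ whose ray meets $E$ in zero length form a Lebesgue-null set. This set is also $\mu$-null. Thus, for $\mu$-almost every $\omega$, we have $A(\omega)\hat m(t\omega)=0$ for all $t$ in a set of positive measure.

Since $\hat m$ is entire, this identity holds for all $t$. Every homogeneous Taylor term of $\hat m$ is therefore a complex multiple of an element of $\mathcal M$. Hence $P^T\hat m\equiv0$, which means that $P(\partial)^Tm=0$. The claim follows.

By Theorem A, applied on closed balls, ii) follows once we derive (8) from the annihilation of $\mathcal H_K$, or of $\bigcup_D\mathcal H_D$.

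If $m$ annihilates $\mathcal H_K$, it annihilates the columns of each $K(\cdot,z)$. Therefore
$$0=\iint\langle dm(x),K(x,z)\,dm(z)\rangle=\int\hat m(\omega)^*A(\omega)\hat m(\omega)\,d\mu(\omega),$$
and (8) follows because $A(\omega)$ is positive semi-definite.

Almost surely, the pairs $(\omega_j,A(\omega_j))$ are dense in the support of their common law. This event does not depend on $m$. If $m$ annihilates every $\mathcal H_D$, the continuous function $(\omega,M)\mapsto M\hat m(\omega)$ vanishes at all these pairs. It then vanishes on the whole support, which gives (8). ∎

### C.2 Proof of Theorem 4

Clearly iii) implies ii). If $K_0(0)e=0$ for some $e\ne0$, the reproducing property gives
$$\langle v(x),e\rangle^2\le\|v\|_{\mathcal H_K}^2\,\langle e,K_0(0)e\rangle=0\qquad(v\in\mathcal H_K).$$
Every stack then takes its values in $e^\perp$. So ii) implies i).

Assume i). The symbol $P$ of Proposition 2 is spanning. Under the rank condition, it has rank at least two at some nonzero point.

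Apply Theorem 5, with accuracy $\epsilon/3$, to a finite $\epsilon/3$-net of $\mathcal F$. Only finitely many fields of $\mathcal V_P$ are involved. By Proposition 2 and the continuity of composition, we can replace them by elements of $\mathcal H_K$ at a further cost of less than $\epsilon/3$. On the almost sure event of Proposition 2, we can likewise replace them by elements of a single $\mathcal H_D$. This proves all the remaining assertions. ∎

### C.3 Proofs of the consequences

*Proof of Corollary 6.* Since $\mu$ has a density, $K_0(0)=\int PP^Td\mu$ is invertible exactly when $P$ is spanning. Moreover, $A(\omega)$ has rank $r$ almost everywhere.

If $r=d$, then (8) makes the entire function $\hat m$ vanish on a set of positive Lebesgue measure. So $m=0$, and one layer is universal.

If $r<d$, there is a nonzero homogeneous polynomial vector $p$ with $p^TP\equiv0$. Every $v\in\mathcal H_K$ satisfies $p(\partial)^Tv=0$ in the sense of distributions. This nontrivial constraint is preserved by locally uniform limits, so one layer is not universal. The remaining assertions are in Theorem 4. ∎

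*Proof of Proposition 7.* The Taylor polynomial of order $N$ of the composition at $0$ has $d\binom{N+d}{d}$ coefficients. They are polynomial functions of the derivatives, up to order $N+1$, of the $L$ potentials at the successive images of $0$. There are at most $L\binom{N+1+d}{d}$ such derivatives. For $L<d$ and $N$ large, this is less than $d\binom{N+d}{d}$. The attainable Taylor polynomials then lie in a proper algebraic subset. ∎

*Proof of Corollary 8.* Apply Theorem 4 with $\epsilon=1/n$ to the compact class of maps whose uniform norm and Lipschitz constant are at most $n$. These classes increase, and their union is dense in $C(\mathcal C;\mathbb R^d)$. ∎

*Proof of Corollary 9.* Let $P$ be a spanning symbol. By Theorem 5, we can approximate $F$ by $v_3\circ v_2\circ v_1$, where each $v_j=P(\partial)f_j$ is smooth. Choose vectors $a_1,a_2$ so that the compact sets
$$\mathcal C,\qquad v_1(\mathcal C)+a_1,\qquad v_2(v_1(\mathcal C))+a_2$$
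are disjoint.

Because $P$ is spanning, the proof of Lemma 10a shows that every constant field has a smooth potential. So do the three fields
$$v_1+a_1,\qquad v_2(\cdot-a_1)+a_2,\qquad v_3(\cdot-a_2).$$
Glue their potentials using cutoffs with disjoint supports, equal to $1$ near the corresponding compact sets. The resulting field $v=P(\partial)f$ satisfies $v\circ v\circ v=v_3\circ v_2\circ v_1$ on $\mathcal C$.

For the first assertion, take the symbol of Proposition 2 and approximate $v$ by an ORFF model. For the second, take $P(\omega)=\omega$, approximate $f$ in $C^1$ on a large ball by a polynomial $\tilde f$, and set $\ell(x)=|x|^2/2-\tilde f(x)$. One descent step is then $x\mapsto\nabla\tilde f(x)$. ∎
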